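# An Empty Ball Needs No Limit Theorem: A Short Proof of the Resolution Lower Bound for Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A query of $m$ observations concentrates the posterior of a $p$-dimensional latent so tightly that no weighting of $n\ll m^{p/2}$ prior draws can approximate it at its own scale. This is the main theorem of *Reweighting Cannot Resolve a Continuum*, where it is derived from a Bernstein–von Mises theorem and a Clarke–Barron expansion. We prove it with neither. The prompt misses a ball around the mode because the mean log-weight is at most the maximal log-weight. The posterior spread and the size of the threshold both follow from one application of Jensen's inequality. The log-likelihood needs to be quadratic only up to a factor of four, on a ball of fixed radius. The proof is self-contained, uses two derivatives instead of three, and gives explicit constants.

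## 1 Introduction

Dictionary attention outputs a probability measure supported on the prompt examples. If no example lies near the query posterior $\Pi_m$, no choice of weights gives a good approximation. The authors of [1, Theorem 3.3] quantify this. Let $\bar\pi$ be the prior and $L_m=\mathrm{KL}(\Pi_m\|\bar\pi)$. For a prompt of length $n\le e^{L_m-2s}$, with probability at least $1-e^{-s}$, every reweighting has Wasserstein error at least of order $\sqrt{s/m}$. Their proof first determines the limiting shape of $\Pi_m$, and then determines $L_m$ up to $o_P(1)$. This paper removes both steps.

**The mean-versus-maximum argument.** Let $\ell(x)\ge0$ be the *deficit*: the amount by which the query log-likelihood at $x$ falls short of its maximum. Put $Z_b=\int e^{-b\ell}\,d\bar\pi$. The posterior has density $e^{-\ell}/Z_1$ with respect to the prior, so

$$L_m=\underbrace{\log(1/Z_1)}_{\text{maximal log-weight}}-\underbrace{\mathbb E_{\Pi_m}\ell}_{\text{mean deficit}}. \tag{1}$$

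Hence any set $B$ on which $\ell\le s$ satisfies

$$e^{-s}\,\bar\pi(B)\le Z_1\le e^{-L_m}. \tag{2}$$

A prompt of length $n\le e^{L_m-2s}$ therefore meets $B$ with probability at most $e^{-s}$. This step does not require the value of $L_m$.

**One moment in place of two limit theorems.** It remains to show that the posterior stays near its mode and that $e^{L_m}$ has order $m^{p/2}$. Both follow from a bound on the mean deficit, and Jensen's inequality gives

$$\mathbb E_{\Pi_m}\ell\le2\log\mathbb E_{\Pi_m}e^{\ell/2}=2\log\frac{Z_{1/2}}{Z_1}. \tag{3}$$

The query length, the Fisher determinant and the prior density cancel in this ratio. Because of the logarithm, estimates that are off by a factor $C^p$ still give the correct order $p$. No remainder term has to tend to zero.

| Step | In [1] | Here |
|---|---|---|
| Control of the likelihood | Expansion with vanishing remainder on a shrinking ball | Factor of four on a ball of fixed radius |
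| The prompt misses a ball | Expansions of the log-weight and of $L_m$ | Inequality (2) |
| The posterior stays near the mode | Bernstein–von Mises theorem | Inequality (3) |
| Order of $e^{L_m}$ | Clarke–Barron expansion | (1) and (3) |

*Table 1: The inputs to the two proofs.*

**Contributions.**

(i) *An elementary proof at full strength.* Theorem 3.3 gives the lower bound, the spread bound and the threshold of [1, Theorem 3.3], under weaker smoothness and for a wider range of $s$. The complete proof is (1)–(3) together with Appendices A and B. It uses no result of [1].

(ii) *Two complements.* The statement in [1] also records that a local expansion holds on its query events. Our proof does not use that expansion, but we recover it in Proposition 4.1. Proposition 4.2 removes the lower limit on $s$ and improves $\sqrt s$ to $\sqrt p\,e^{s/p}$.

**Related work.** The theorem is due to [1], whose proof is the only earlier one we know. We keep its outline: find an empty ball by a union bound, then charge for the mass that must leave it. The $e^{\mathrm{KL}}$ law for importance sampling, and the argument that a short sample misses the region of large weights, are due to Chatterjee and Diaconis [5]. The expansion that we avoid goes back to Clarke and Barron [6]. Schillings, Sprungk and Wacker [10] study how prior-based importance sampling deteriorates as the posterior concentrates. Coste and Goldman [8] obtain its Wasserstein rate for a fixed target and exact weights.

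Our tools are classical. Lemma 2.2 is the usual first step of Laplace's method, and a version of it opens [1, Appendix B]. Inequality (3) is the standard comparison of partition functions at two temperatures; see Beltrán and Hardy [2, Section 2] and the related localization technique of Catoni [4]. For log-concave densities, the analogous bound on the mean deficit appears in Bobkov and Madiman [3]. The averaging argument in Proposition 4.2 comes from random quantization; see Coste [7, Section 4.1], who follows Dereich and Lifshits [9]. Our contribution is the observation that (1)–(3) replace all the limit theory behind the lower bound.

## 2 Setup

An observation at latent $x\in\mathcal X$ has density

$$h(y)\exp\{\eta(x)^\top T(y)-A(\eta(x))\}.$$

The query consists of $m$ independent observations at a fixed latent $x_0$. Its averaged statistic $\bar T_m$ has mean $\mu_0=\nabla A(\eta(x_0))$. The prompt latents $x_1,\dots,x_n$ are i.i.d. from $\bar\pi$ and independent of the query.

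**Assumption 2.1.** *The space $\mathcal X$ is either a compact subset of $\mathbb R^p$ having $x_0$ as an interior point, or a compact $p$-dimensional $C^2$ manifold without boundary. The exponential family is regular and minimal. The map $\eta$ into its natural parameter space is $C^2$ and injective, and its Jacobian $J$ has full rank. The prior has a density $\bar p$ that is continuous and positive at $x_0$.*

These are the hypotheses of [1, Theorem 3.3], with $C^2$ in place of $C^3$. Regularity and minimality imply that $A$ is smooth on an open convex set and that $\nabla^2A$, the covariance of $T$, is positive definite.

As in [1], we work in a fixed chart around $x_0$. The metric $d$ induces the topology of $\mathcal X$ and is Euclidean near $x_0$ in this chart. It defines the open balls $B(x,r)$, the diameter $\Delta$ and the Wasserstein distance $W_1$. Passing to an equivalent metric changes the distance bounds only by the equivalence constants.

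The pullback Fisher metric is $G(x)=J(x)^\top\nabla^2A(\eta(x))J(x)$. Write $G=G(x_0)$, let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme eigenvalues, and set

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \bar p_0=\bar p(x_0),\qquad N_m=\frac{m^{p/2}\sqrt{\det G}}{\bar p_0}.$$

Let $\varphi_t(x)=\eta(x)^\top t-A(\eta(x))$, and let $\hat x_m$ maximize $\varphi_{\bar T_m}$. The deficit and the quadratic form we compare it with are

$$\ell(x)=m\{\varphi_{\bar T_m}(\hat x_m)-\varphi_{\bar T_m}(x)\},\qquad q(x)=m\,(x-\hat x_m)^\top G\,(x-\hat x_m).$$

### 2.1 A factor-four bound on the deficit

**Lemma 2.2 (Quadratic sandwich).** *Under Assumption 2.1 there are $\rho,\gamma,\delta>0$ such that, for every $m$ and every query in $E_m:=\{|\bar T_m-\mu_0|\le\delta\}$, the set $U=B(\hat x_m,\rho)$ is a Euclidean ball containing $x_0$, and*

$$\tfrac14q\le\ell\le q\quad\text{and}\quad\tfrac12\bar p_0\le\bar p\le2\bar p_0\quad\text{on }U,\qquad\qquad \ell\ge\gamma m\quad\text{off }U.$$

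*Moreover $\mathbb P(E_m)\to1$. (Proof: Appendix A.)*

Below, "large $m$" means $m\ge m_0$, where $m_0$ does not depend on the query, on $s$ or on $n$.

## 3 Reweighting: the Bound from One Moment

The next lemma contains everything we need to know about the posterior.

**Lemma 3.1 (Mean deficit).** *Under Assumption 2.1, for large $m$ and every query in $E_m$,*

$$\mathbb E_{\Pi_m}e^{\ell/2}\le e^{3p},\qquad \mathbb E_{\Pi_m}\ell\le6p,\qquad e^{-9p}N_m\le e^{L_m}\le2N_m.$$

*(Proof: Appendix B.)*

**Example 3.2 (Gaussian location).** Let $Y\mid x\sim\mathcal N(x,\sigma^2I)$. Whenever the sample mean lies in $\mathcal X$, it equals $\hat x_m$ and $\ell=q/2$ exactly. Here $\kappa=1$ and $N_m=(\sqrt m/\sigma)^p/\bar p_0$. The theorem below gives error at least $\frac\sigma2\sqrt{s/m}$ for $s\ge100p$.

**Theorem 3.3 (Resolution lower bound).** *Under Assumption 2.1, the following hold for large $m$ and every query in $E_m$.*

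*(a) The posterior spread satisfies*

$$S_m:=\mathbb E_{\Pi_m}d(X,\hat x_m)\le5\sqrt{\frac p{m\lambda_{\min}}}.$$

*(b) Let $s\ge100p\kappa$ and $1\le n\le e^{L_m-2s}$. With conditional probability at least $1-e^{-s}$, all probability measures $\hat\alpha$ supported on $\{x_1,\dots,x_n\}$ simultaneously satisfy*

$$W_1(\hat\alpha,\Pi_m)\ \ge\ \frac12\sqrt{\frac s{m\lambda_{\max}}}\ \ge\ \frac1{10}\sqrt{\frac s{p\kappa}}\;S_m.$$

*(c) Fix $M\ge1$ and $a\in(0,1]$. If, with conditional probability at least $a$, some such $\hat\alpha$ has $W_1(\hat\alpha,\Pi_m)\le MS_m$, then*

$$n\gtrsim e^{L_m}\asymp m^{p/2}\frac{\sqrt{\det G}}{\bar p_0},$$

*with constants depending only on $p,\kappa,M,a$.*

*Proof sketch.* Lemma 2.2 turns the bound on the mean deficit into (a). By (2), the prompt is likely to miss the ball of radius $\sqrt{s/(m\lambda_{\max})}$ around $\hat x_m$. The transport cost is then at least this radius minus $S_m$. Appendix B gives the details. □

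In particular, fix $0<\epsilon<p/4$ and take $s=\epsilon\log m$. For large $m$ and any

$$n\le e^{-9p}\,\frac{\sqrt{\det G}}{\bar p_0}\;m^{p/2-2\epsilon},$$

the error is at least $\frac1{10}\sqrt{\epsilon\log m/(p\kappa)}$ times the spread, with conditional probability at least $1-m^{-\epsilon}$.

*Remark 3.4 (Comparison of statements).* The constants of [1, Theorem 3.3] may thus be taken to be $c=1/2$, $C=5$ and $s_0=100p\kappa$. Its restriction $s\le L_m/4$ is unnecessary. To obtain its clause about localization as well, replace $E_m$ by the smaller events of Proposition 4.1.

## 4 Complements

Neither result in this section is used to prove Theorem 3.3.

Let $d_G$ be the Riemannian distance of $G(\cdot)$, and let $B_m(R)=\{x:d_G(x,\hat x_m)\le R/\sqrt m\}$. Put $\epsilon_m=\sqrt{(\log m)/m}$.

**Proposition 4.1 (Clarke–Barron localization).** *Suppose in addition that $\eta$ has a Lipschitz Hessian, as in [1]. The events $E_m'=\{|\bar T_m-\mu_0|\le\epsilon_m\}$ have probability tending to one and lie in $E_m$ for large $m$. Fix any $K>0$ and write $D=B_m(\sqrt{K\log m})$. Uniformly over queries in $E_m'$ and points of $D$,*

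$$\ell=\tfrac12q\,\{1+O(\epsilon_m)\},\qquad \log\frac{d\Pi_m}{d\bar\pi}=\log N_m-\tfrac p2\log(2\pi)-\tfrac12q+o(1).$$

*On the same events, $\Pi_m(D^c)=O(m^{-K/16})$, the posterior mass outside any fixed neighbourhood of $x_0$ is exponentially small, and $L_m=\log N_m-\frac p2\log(2\pi e)+o(1)$. (Proof: Appendix C.)*

The lower limit on $s$ in Theorem 3.3 arises because one empty ball must be wider than the posterior. Averaging over the centre of the ball removes it.

**Proposition 4.2 (All $s$, with exponential growth).** *Under Assumption 2.1, put $g=(\det G)^{1/p}$. For large $m$, every query in $E_m$, every $s>0$ and $1\le n\le e^{L_m-2s}$, with conditional probability at least $1-e^{-s}$ all probability measures $\hat\alpha$ on the prompt latents satisfy*

$$W_1(\hat\alpha,\Pi_m)\ \ge\ \frac{e^{s/p}}{96}\sqrt{\frac p{2e\,mg}}\ \ge\ \frac1{96}\sqrt{\frac s{m\lambda_{\max}}}.$$

*(Proof: Appendix C.)*

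At $s=\epsilon\log m$, the ratio of error to spread is therefore at least of order $m^{\epsilon/p}$. Polynomial growth is consistent with the nearest-atom spacing in [1, Proposition 3.5].

## 5 Discussion

The obstruction to reweighting does not depend on a Gaussian limit. The exponential family enters only through Lemma 2.2, so Theorem 3.3 holds for any likelihood and prior satisfying the conclusion of that lemma. The argument locates $L_m$ only within $O(p)$, which is all the theorem needs; the exact constant takes the extra step in Proposition 4.1. As in [1], the starting value $m_0$ depends on the model. We have not treated the upper bounds of [1] for importance sampling or interpolation.

## A Proof for Section 2

**Proof of Lemma 2.2.** The matrix

$$-\nabla^2\varphi_t(x)=G(x)-\sum_j\{t-\nabla A(\eta(x))\}_j\,\nabla^2\eta_j(x)$$

is continuous in $(t,x)$ and equals $G\succ0$ at $(\mu_0,x_0)$. Choose $\rho,\delta>0$ so that $B(x_0,2\rho)$ is a Euclidean ball in the chart and, on that ball and for $|t-\mu_0|\le\delta$,

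$$\tfrac12G\preceq-\nabla^2\varphi_t\preceq2G,\qquad\tfrac12\bar p_0\le\bar p\le2\bar p_0.$$

The function $u\mapsto u^\top\mu_0-A(u)$ is strictly concave and stationary at $\eta(x_0)$. Since $\eta$ is injective, $x_0$ is the only maximizer of $\varphi_{\mu_0}$. By compactness there is $\gamma>0$ with $\varphi_{\mu_0}\le\varphi_{\mu_0}(x_0)-2\gamma$ off $B(x_0,\rho/2)$. As $\eta$ is bounded, we may decrease $\delta$ so that

$$\varphi_t\le\varphi_t(x_0)-\gamma\quad\text{off }B(x_0,\rho/2),\qquad\text{whenever }|t-\mu_0|\le\delta.$$

On $E_m$ this forces $\hat x_m\in B(x_0,\rho/2)$. Hence $B(x_0,\rho/2)\subset U\subset B(x_0,2\rho)$, and $\ell\ge\gamma m$ off $U$. Both $\ell$ and its gradient vanish at the interior point $\hat x_m$, so Taylor's theorem gives $q/4\le\ell\le q$ on $U$. Finally, $\mathbb P(E_m)\to1$ by Chebyshev's inequality. □

## B Proofs for Section 3

**Proof of Lemma 3.1.** For $b>0$ we have $\bar p_0\int_{\mathbb R^p}e^{-bq}\,dx=(\pi/b)^{p/2}/N_m$. Lemma 2.2 therefore gives

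$$Z_1\ge\frac{\bar p_0}2\int_Ue^{-q}\,dx=\Big(\frac12-o(1)\Big)\frac{\pi^{p/2}}{N_m}, \tag{4}$$

$$Z_{1/2}\le2\bar p_0\int_{\mathbb R^p}e^{-q/8}\,dx+e^{-\gamma m/2}=(2+o(1))\frac{(8\pi)^{p/2}}{N_m}. \tag{5}$$

By translation invariance, the $o(1)$ terms do not depend on the query. For large $m$,

$$\mathbb E_{\Pi_m}e^{\ell/2}=Z_{1/2}/Z_1\le5\cdot8^{p/2}\le e^{3p},$$

and (3) gives $\mathbb E_{\Pi_m}\ell\le6p$.

By (1) and $Z_1\le Z_{1/2}$, it follows that $e^{-6p}/Z_{1/2}\le e^{L_m}\le1/Z_1$. For large $m$, (4) gives $1/Z_1\le2N_m$, and (5) gives $Z_{1/2}\le3(8\pi)^{p/2}/N_m\le e^{3p}/N_m$. □

**Proof of Theorem 3.3.** *(a) Spread.* On $U$ we have $m\lambda_{\min}\,d(x,\hat x_m)^2\le q\le4\ell$. Off $U$ we have $d(x,\hat x_m)\le\Delta\le\Delta\ell/(\gamma m)$. Since $\mathbb E_{\Pi_m}\ell\le6p$ and the square root is concave, for large $m$,

$$S_m\le\sqrt{\frac{24p}{m\lambda_{\min}}}+\frac{6p\Delta}{\gamma m}\le5\sqrt{\frac p{m\lambda_{\min}}}.$$

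*(b) The empty ball.* Put $r=\sqrt{s/(m\lambda_{\max})}$ and $B=B(\hat x_m,r)$. Since $n\ge1$, we have $2s\le L_m\le\log(2N_m)$, so $r\le\rho$ for large $m$. Thus $\ell\le q\le s$ on $B$. By (2), the probability that some prompt latent lies in $B$ is at most

$$n\,\bar\pi(B)\le e^{L_m-2s}\,e^{s-L_m}=e^{-s}.$$

Suppose none does. For any $\hat\alpha$ on the prompt latents and any coupling of $X'\sim\hat\alpha$ with $X\sim\Pi_m$,

$$\mathbb E\,d(X',X)\ge\mathbb E\,d(X',\hat x_m)-\mathbb E\,d(X,\hat x_m)\ge r-S_m.$$

Part (a) and $s\ge100p\kappa$ give $S_m\le5r\sqrt{p\kappa/s}\le r/2$. Both inequalities in (b) follow.

*(c) Threshold.* Take $s=1+\max\{100p\kappa M^2,\log(1/a)\}$. If $n\le e^{L_m-2s}$, then by (b) every $\hat\alpha$ has error greater than $MS_m$ with probability greater than $1-a$. This contradicts the hypothesis, so $n>e^{-2s}e^{L_m}$. Lemma 3.1 gives $e^{L_m}\asymp N_m$. □

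## C Proofs for Section 4

**Proof of Proposition 4.1.** Chebyshev's inequality gives $\mathbb P(E_m')=1-O(1/\log m)$, and $E_m'\subset E_m$ once $\epsilon_m\le\delta$. Fix a query in $E_m'$.

*Local expansion.* Since $x_0\in U$ maximizes $\varphi_{\mu_0}$,

$$\tfrac14\lambda_{\min}|\hat x_m-x_0|^2\le\ell(x_0)/m\le(\bar T_m-\mu_0)^\top\{\eta(\hat x_m)-\eta(x_0)\}=O(\epsilon_m|\hat x_m-x_0|).$$

Hence $|\hat x_m-x_0|=O(\epsilon_m)$. Near $x_0$ we have $G/2\preceq G(x)\preceq2G$, so for large $m$,

$$\{x\in U:q\le\tfrac12K\log m\}\subset D\subset\{x\in U:q\le2K\log m\}.$$

On the larger ellipsoid, the Hessian formula in Appendix A and the Lipschitz hypothesis give $-\nabla^2\varphi_{\bar T_m}=G+O(\epsilon_m)$. Taylor's theorem yields $\ell=\frac12q\{1+O(\epsilon_m)\}=\frac12q+o(1)$ there.

*Tails.* By Lemma 3.1 and Markov's inequality, $\Pi_m(\ell\ge u)\le e^{3p-u/2}$. For large $m$, Lemma 2.2 gives $\ell\ge\frac18K\log m$ off $D$. It also gives $\ell\ge cm$ outside any fixed neighbourhood of $x_0$, for some $c>0$ depending on the neighbourhood. Both tail bounds follow.

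*Normalizer and mean.* On $D$ we have $\bar p=\bar p_0\{1+o(1)\}$. Since $\Pi_m(D)\to1$,

$$Z_1=\{1+o(1)\}\,\bar p_0\int_De^{-q/2}\,dx=\{1+o(1)\}\frac{(2\pi)^{p/2}}{N_m}.$$

This gives the expansion of $\log(d\Pi_m/d\bar\pi)=-\ell-\log Z_1$. Inserting a factor $q/2$ in the Gaussian integral gives $\mathbb E_{\Pi_m}[\ell\mathbf 1_D]\to p/2$. Because $\ell^2\le8e^{\ell/2}$, Cauchy–Schwarz gives $\mathbb E_{\Pi_m}[\ell\mathbf 1_{D^c}]\le\{8e^{3p}\Pi_m(D^c)\}^{1/2}\to0$. The expansion of $L_m$ now follows from (1). □

**Proof of Proposition 4.2.** Put

$$r=\Big(\frac{e^s}{24}\Big)^{1/p}\sqrt{\frac p{2e\,mg}},\qquad V=B(\hat x_m,\rho/2).$$

Since $e^{2s}\le e^{L_m}\le2N_m$, we have $r=O(m^{-1/4})$. So for large $m$ we have $r\le\rho/2$, and also $\Pi_m(V)\ge1/2$ by Theorem 3.3(a) and Markov's inequality.

A Euclidean ball of radius $r$ has volume at most $e^{p/2}\int e^{-p|u|^2/(2r^2)}\,du=(2\pi er^2/p)^{p/2}$. For $x\in V$ the ball $B(x,r)$ lies in $U$. By (4) and (1), for large $m$,

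$$\bar\pi(B(x,r))\le2\bar p_0\Big(\frac{2\pi er^2}p\Big)^{p/2}=\frac{e^s\pi^{p/2}}{12N_m}\le\frac{e^sZ_1}4\le\frac{e^{s-L_m}}4.$$

Let $H=V\cap\bigcup_iB(x_i,r)$. Fubini's theorem and a union bound give

$$\mathbb E\,\Pi_m(H)\le n\int_V\bar\pi(B(x,r))\,\Pi_m(dx)\le e^{-s}/4,$$

where the expectation is over the prompt. Thus $\Pi_m(H)\le1/4$ with probability at least $1-e^{-s}$.

On that event, $V\setminus H$ has posterior mass at least $1/4$ and lies at distance at least $r$ from every prompt latent. Hence $W_1(\hat\alpha,\Pi_m)\ge r/4$ for every $\hat\alpha$. The stated bounds follow from $24^{1/p}\le24$, $e^{2s/p}\ge2es/p$ and $g\le\lambda_{\max}$. □
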